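# Sampled-Data Controllability of Analytic Conservative Systems via a Nonlinear Kalman–Ho–Narendra Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonlinear sampled-data control usually require a sufficiently small sample period. A controllable linear system, in contrast, stays controllable at all but countably many periods, however long. We prove a nonlinear counterpart. For every real analytic, forward complete, strongly accessible control-affine system, and all but countably many periods, the states at which a zero-order hold destroys accessibility form a set of codimension at least two. Neither "countably many" nor "two" can be improved. Suppose the system is also complete, and either preserves a finite volume or is a Hamiltonian control system with compact energy sublevel sets. Then, at all but countably many periods, it is exactly controllable off a set of codimension at least two, with arbitrarily small inputs. Given an equilibrium with controllable linearization, we obtain a Control Lyapunov Function controller that stabilizes it exponentially, with the same kinds of exceptions. The results apply to frictionless robots with revolute joints, including underactuated ones, on each connected component of their strongly accessible states.

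## I. Introduction

A digital controller runs at a rate set by its hardware. When a nonlinear design fails at that rate, the fault may lie with the design, or the plant may be impossible to control with inputs held that long. Guarantees for sufficiently fast sampling cannot separate these two cases. This work asks which sample periods obstruct control for every controller.

Control Lyapunov Functions (CLFs) give a concrete instance of the question. Taylor, Dorobantu, Yue, Tabuada, and Ames [1] exhibit a pendulum on which a continuous time CLF design fails at period 0.2, while a sampled-data CLF design succeeds. Their theory, built on [2], gives local practical stability for sufficiently small periods, assuming feedback linearizability and exponentially stable zero-dynamics. Global stabilization at a positive period is known under Lyapunov-type conditions [3] and for classes of feedforward systems [4], again with a bound on the period.

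For linear systems the question was answered by Kalman, Ho, and Narendra [5]. Sampling with period $h$ preserves controllability whenever no two eigenvalues differ by a nonzero integer multiple of $2\pi \mathrm{i}/h$. Sontag [6] found a similar condition for weak controllability of bilinear systems. For general nonlinear systems, accessibility and reachability from a given state are known to survive sufficiently fast sampling under suitable hypotheses [7], [8], [9]. Albertini and Sontag [10] relate accessibility to transitivity for analytic discrete time systems. In the analytic case it follows from [7] that, outside a discrete set of periods, accessibility is lost only on a proper analytic subset. This is too weak for global control, because that subset could contain a hypersurface that divides the state space and moves as the period changes.

In continuous time, the theorems of Lobry [11] and Bonnard [12] turn accessibility into controllability when the drift is recurrent. Sampling creates a second difficulty here. A constant torque can add energy to a robot indefinitely, so only the unforced motion is known to be recurrent, and there could be barriers that sampled trajectories cross in one direction only. We show by example that such barriers can exist at every period under Bonnard's hypotheses.

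This work has two main results. First, Theorem 1 shows that for any analytic, forward complete, strongly accessible system, hypersurfaces of inaccessible states occur at only countably many periods. The proof counts zeros of a function of the sample period. Second, Theorem 2 excludes one-way barriers for the conservative systems of Definition 2. It gives exact controllability off a set of codimension at least two, at all but countably many periods. To our knowledge, neither statement was previously known for these classes. In Section V we deduce exponential stabilization of equilibria with controllable linearization, with no assumption on zero-dynamics. For the pendulum of [1], with its angle taken modulo $2\pi$, the result holds for every period, every initial state, and every positive torque bound.

## II. Preliminaries

We study the control-affine system
$$\dot x=f(x)+g(x)u=:f_u(x),\qquad g(x)u=\sum_{i=1}^m u_i\,g_i(x).\tag{1}$$
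The state lies in a connected, second countable, real analytic manifold $M$ of dimension $n$. The vector fields $f,g_1,\dots,g_m$ are real analytic. The input lies in a nonempty open convex set $U\subseteq\mathbb R^m$.

Write $\varphi^u_t$ for the flow of $f_u$, which is jointly analytic in $(t,x,u)$. We assume throughout that (1) is *forward complete*, meaning that $\varphi_t^u$ is defined on $M$ for all $t\ge0$ and all constant $u\in U$. The system is *complete* if this holds for all $t\in\mathbb R$. With the notation $(\varphi^*Z)(x)=D\varphi(x)^{-1}Z(\varphi(x))$, variation of constants gives
$$D\varphi^u_t(x)^{-1}\,\partial_{u_i}\varphi^u_t(x)=\int_0^t\big((\varphi_s^u)^*g_i\big)(x)\,ds.\tag{2}$$

**Definition 1** (*Strong Accessibility*). Let $\mathcal L_0$ be the Lie algebra generated by the fields $\operatorname{ad}_f^kg_i$, for $k\ge0$ and $1\le i\le m$. The system is *strongly accessible at $x$* if $\mathcal L_0$ spans $T_xM$. An *accessible component* is a connected component of the open set of such states.

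Replacing $f$ by any $f_u$ does not change $\mathcal L_0$. For analytic systems the rank of $\mathcal L_0$ is constant along trajectories [13], so no trajectory enters or leaves an accessible component.

**Definition 2** (*Conservative System*). The system (1) is *conservative* if it is complete, $0\in U$, and one of the following holds.

- **(C1)** Every $f_u$, $u\in U$, preserves the same finite measure $\mu$ with a smooth positive density.
- **(C2)** $M$ carries an analytic symplectic form $\omega$, each form $\iota_{g_i}\omega$ is closed, and $\iota_f\omega=dH$ for a function $H$ with compact sublevel sets.

Under (C2), $\mu$ denotes the Liouville measure, which every $f_u$ preserves.

*Remark 1.* A frictionless robot with $d$ revolute joints has the model
$$D(q)\ddot q+C(q,\dot q)\dot q+\nabla P(q)=Bu,\qquad q\in\mathbb T^d.\tag{3}$$
Here the inertia matrix $D$ and the potential $P$ are analytic, $C$ is the Coriolis matrix of $D$, and $B$ is constant. This system satisfies (C2) with $p=D(q)\dot q$ and $H=\frac12p^\top D^{-1}p+P$. It is complete for all inputs because $\dot H=\dot q^\top Bu=O(\sqrt{H-\min P})$. If $B$ has rank $d$, the whole state space is one accessible component.

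We use the following standard facts [14], [15]. The common zero set of any family of analytic functions is an *analytic set*, that is, it is locally defined by finitely many of them. An analytic set has a locally finite partition into connected embedded analytic submanifolds, called *strata*. Its dimension is the largest dimension of a stratum. In a connected manifold, the complement of an analytic set of codimension at least two is open, dense, connected, and of full measure. The empty set counts as having codimension at least two.

## III. Sampled-Data Accessibility

Under a zero-order hold with period $h>0$, the state at the sample times evolves by the exact discrete map
$$x_{k+1}=F_{h,u_k}(x_k),\qquad F_{h,u}=\varphi^u_h.$$

**Definition 3** (*Singular Set*). A state $x$ is *$h$-accessible* if the set of states
$$F_{h,u_k}\circ\dots\circ F_{h,u_1}(x),\qquad k\ge1,\quad u_1,\dots,u_k\in U,$$
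has nonempty interior. The *singular set* $S_h$ consists of the states that are not $h$-accessible. We write $\mathcal S=\{(x,h): h>0,\ x\in S_h\}$.

The next lemma collects known properties of these sets [7], [8], [10]. A proof is given in the appendix.

**Lemma 1.**

*(a) The set $\mathcal S$ is analytic. It does not change if $U$ is replaced by a nonempty open convex subset.*

*(b) $F_{h,u}(S_h)\subseteq S_h$ for all $u\in U$.*

*(c) If (1) is strongly accessible at some state, then $S_h$ has empty interior for all $h$ outside a closed discrete subset of $(0,\infty)$.*

**Definition 4** (*Pathological Period*). A period $h$ is *pathological* if $S_h$ contains a hypersurface of $M$. Otherwise $S_h$ has codimension at least two.

For a controllable linear system, $S_h$ is either empty or all of $\mathbb R^n$. Its pathological periods are therefore exactly those at which sampling destroys controllability.

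We also need an elementary bound on zeros, proved in the appendix.

**Lemma 2.** *Let $W$ be a finite-dimensional space of analytic functions on a compact interval. There is an integer $\nu$ such that every nonzero element of $W$ has at most $\nu$ zeros.*

The first main result needs no recurrence or conservation law.

**Theorem 1.** *Let the analytic system (1) be forward complete and strongly accessible at every state. Then its pathological periods form a countable set. If $M$ is compact, each compact subinterval of $(0,\infty)$ contains finitely many of them.*

*Proof.* By Lemma 1, the strata of $\mathcal S\subset M\times(0,\infty)$ have dimension at most $n$. We will show that the coordinate $h$ is constant on every stratum of dimension $n$.

This suffices. Exclude each period that is the constant value of $h$ on some stratum. There are countably many such periods. If $M$ is compact, local finiteness leaves finitely many in each compact interval. For any other period, the slice $S_h$ misses the strata of dimension $n$ and meets each remaining stratum in a proper analytic subset. Hence it has codimension at least two.

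*Step 1: a family of hypersurfaces.* Suppose $h$ is not constant on some stratum of dimension $n$. Then $h$ is a submersion on a nonempty open part of that stratum. Choose a point there whose period $h_0$ lies outside the discrete set of Lemma 1(c). Near this point the stratum is the zero set of an analytic function $\sigma(x,h)$ with $d_x\sigma\ne0$. For all $h$ near $h_0$, we obtain local hypersurfaces
$$\Sigma_h=\{x:\sigma(x,h)=0\}\subseteq S_h,$$
and $S_h$ has empty interior. We claim the following.

> If $x_0\in\Sigma_{h_0}$, $u\in U$, and $f_u(x_0)$ is transverse to $\Sigma_{h_0}$, then every vector $\operatorname{ad}^k_{f_u}g_i(x_0)$ is tangent to $\Sigma_{h_0}$.

*Step 2: an identity at the crossing times.* Fix such $x_0$ and $u$, fix $i$, and write $\varphi_t=\varphi_t^u$. The implicit function theorem gives an analytic function $\theta$ on an interval $[a,b]$, with $0<a<h_0<b$, such that
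$$\theta(h_0)=0,\qquad x_h:=\varphi_{\theta(h)}(x_0)\in\Sigma_h.$$
Only small negative times are needed here, and the flow exists for those. Define a covector and a vector at $x_0$ by
$$\lambda(h)=d_x\sigma(x_h,h)\circ D\varphi_{\theta(h)}(x_0),\qquad G(t)=\int_0^t(\varphi_s^*g_i)(x_0)\,ds.$$

Fix $h\in[a,b]$ and an integer $k\ge1$. By Lemma 1(b), the map
$$\Sigma_h\times U\to M,\qquad (x,v)\mapsto\varphi^v_{kh}(x),$$
takes values in $S_h$. Since $S_h$ has empty interior, this map is nowhere a submersion. At $(x_h,u)$, its derivative in $x$ has the hyperplane $D\varphi_{kh}(x_h)\,T_{x_h}\Sigma_h$ as image. Its derivative in $v_i$ must therefore lie in that hyperplane.

By (2), this says that the vector
$$\int_0^{kh}(\varphi_s^*g_i)(x_h)\,ds=D\varphi_{\theta(h)}(x_0)\big[G(\theta(h)+kh)-G(\theta(h))\big]$$
is tangent to $\Sigma_h$. Thus
$$\lambda(h)\big[G(\theta(h)+kh)-G(\theta(h))\big]=0\qquad\text{for all }h\in[a,b],\ k\ge1.\tag{4}$$

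*Step 3: counting zeros in $h$.* For each $t\ge0$, consider the function
$$w_t(h)=\lambda(h)G(t)-\lambda(h)G(\theta(h)),\qquad h\in[a,b].$$
All these functions lie in one finite-dimensional space of analytic functions, spanned by the $n$ components of $\lambda(h)$ and by $\lambda(h)G(\theta(h))$. Let $\nu$ be the bound of Lemma 2 for this space.

By (4), $w_t(h)=0$ whenever $(t-\theta(h))/h$ is a positive integer. For large $t$ this quotient is positive on $[a,b]$, and its values at the endpoints differ by $t(1/a-1/b)+O(1)$. So for all large $t$ it takes more than $\nu$ distinct integer values. Then $w_t$ has more than $\nu$ zeros and vanishes identically.

Evaluating at $h_0$ gives $d_x\sigma(x_0,h_0)\,G(t)=0$ for all large $t$. By analyticity this holds for all $t\ge0$. Since $G^{(k+1)}(0)=\operatorname{ad}^k_{f_u}g_i(x_0)$, the claim follows.

*Step 4: contradiction.* Suppose some $f_u$ is transverse to $\Sigma_{h_0}$ at some point. It is then transverse on a relatively open piece, and by the claim all the fields $\operatorname{ad}^k_{f_u}g_i$ are tangent to that piece. Otherwise every $f_u$ is tangent to $\Sigma_{h_0}$ everywhere. Since $U$ is open, so are $f$ and all $g_i$.

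Brackets of fields tangent to a submanifold are tangent to it. In both cases $\mathcal L_0$ is tangent to a hypersurface, which contradicts strong accessibility. ∎

For linear systems the pathological periods are discrete. The next example shows that in Theorem 1 they can include any prescribed countable set, such as all positive rationals.

**Example 1.** Let $h_1,h_2,\dots$ be positive numbers. The set $\{j+kh_j: j\ge1,\ k\ge0\}$ is locally finite. By the Weierstrass product theorem, some real entire function $c\not\equiv0$ vanishes on it. On $\mathbb R\times(0,\infty)$, with $U=(0,1)$, consider
$$\dot y=1+\frac{2u\,c(y)c'(y)}{w},\qquad \dot w=4u\,c'(y)^2.$$
The fields $\operatorname{ad}_f^kg=\big(2(cc')^{(k)}/w,\ 4(c'^2)^{(k)}\big)$ span the plane at every state. Otherwise $cc'$ and $c'^2$ would be linearly dependent, and $c$ would be constant or exponential.

For constant $u$, the function $T=y-u\,c(y)^2/w$ satisfies $\dot T=1$. Also $y\ge T$, with equality at the zeros of $c$. Hence $y$ reaches a zero $z>y(0)$ exactly when $T$ does. It follows that $y$, and then the nondecreasing variable $w$, stay bounded on bounded time intervals. So the system is forward complete.

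It also follows that every $F_{h_j,u}$ maps the line $y=j+kh_j$ into the line $y=j+(k+1)h_j$. Thus $S_{h_j}$ contains the line $y=j$, and every $h_j$ is pathological.

## IV. Controllability

We now pass from accessibility to controllability for conservative systems. Under (C2), one more countable set of periods is excluded.

**Definition 5** (*Resonant Period*). Under (C2), a period $h$ is *resonant* if there are an integer $k\neq0$ and a nonzero $\chi\in L^2(\mu)$ with
$$\chi\circ\varphi^0_t=e^{2\pi \mathrm{i}kt/h}\chi\qquad\text{for all }t.$$
Under (C1), no period is called resonant.

The following lemma is a classical observation from ergodic theory (compare [16]). It is proved in the appendix.

**Lemma 3.** *Under (C2), the resonant periods form a countable set. If $h$ is not resonant and a measurable set $R$ satisfies $F_{h,0}(R)\subseteq R$, then $\varphi_t^0(R)=R$ up to a null set for every $t\in\mathbb R$.*

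The next result says that a conservative system has no one-way barriers.

**Lemma 4.** *Let (1) be conservative and let $h$ be nonresonant. Let $A\subseteq M$ be open, with $F_{h,u}(A)\subseteq A$ for all $u\in U$. Then its closure $R$ satisfies $F_{h,u}(R)=R$ for all $u\in U$.*

*Proof.* Clearly $F_{h,u}(R)\subseteq R$. For any diffeomorphism $\Psi$ of $M$,
$$\mu(R\setminus\Psi(R))=0\quad\Longrightarrow\quad R\subseteq\Psi(R),\tag{5}$$
because $A\setminus\Psi(R)$ is then an open null set, hence empty. Under (C1) we have $\mu(F_{h,u}(R))=\mu(R)<\infty$, and (5) finishes the proof.

Assume (C2). Lemma 3 and (5) give $\varphi_t^0(R)=R$ for all $t$. Fix $u\in U$ and an open interval $I\supset[0,1]$ with $su\in U$ for $s\in I$. Define
$$P_s=F_{h,0}^{-1}\circ F_{h,su},\qquad Z_s=(DP_s)^{-1}\partial_sP_s.$$
Then $P_0$ is the identity, $P_s$ preserves $\mu$, and $P_s(R)\subseteq R$.

*Step 1: the higher Taylor coefficients of $Z_s$ are Hamiltonian.* Let $\alpha=\iota_{gu}\omega$, a closed form. By (2), $Z_s=\int_0^h(\varphi_t^{su})^*(gu)\,dt$. The flows preserve $\omega$, so Cartan's formula gives
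$$\iota_{Z_s}\omega=\int_0^h(\varphi_t^{su})^*\alpha\,dt=h\alpha+dc_s,\qquad c_s=\int_0^h(h-t)\,\alpha(f_{su})\circ\varphi_t^{su}\,dt.$$
Let $Z^{(k)}$ and $c^{(k)}$ be the Taylor coefficients of $Z_s$ and $c_s$ at $s=0$. The term $h\alpha$ does not depend on $s$. Hence
$$\iota_{Z^{(k)}}\omega=dc^{(k)}\qquad\text{for }k\ge1.\tag{6}$$

*Step 2: no coefficient carries volume into $R$.* For a smooth field $Z$ and $\psi\in C_c^\infty(M)$, put
$$\Phi(Z,\psi)=\int_RZ\psi\,d\mu,\qquad J_\psi(s)=\int_R\psi\circ P_s\,d\mu=\int_{P_s(R)}\psi\,d\mu,$$
where $Z\psi$ is the derivative of $\psi$ along $Z$. Differentiation gives
$$J_\psi'(s)=\Phi(Z_s,\psi\circ P_s).\tag{7}$$
If $\psi\ge0$, then $J_\psi(s)\le J_\psi(0)$ on $I$.

We show by induction that $\Phi(Z^{(k)},\cdot)=0$ for all $k$. For $\psi\ge0$, the function $J_\psi$ has an interior maximum at $0$, so $\Phi(Z^{(0)},\psi)=0$. Every test function is a difference of nonnegative ones, which settles $k=0$.

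Let $k\ge1$ and assume the statement for smaller indices. Then (7) gives
$$J_\psi'(s)=s^k\,\Phi(Z^{(k)},\psi)+O(s^{k+1}).$$
Taking small $s>0$ shows that
$$\Phi(Z^{(k)},\psi)\le0\qquad\text{for all }\psi\ge0.\tag{8}$$

Given an energy level $E$, let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $E$ and to $0$ above $E+1$. Then $\psi_E=\beta(H)$ has compact support. By (6) we have $Z^{(k)}H=-fc^{(k)}$. Since $fH=0$,
$$Z^{(k)}\psi_E=-f\big(\beta'(H)\,c^{(k)}\big).$$
The right side is the derivative along $f$ of a compactly supported function. Its integral over $R$ vanishes, because the flow of $f$ preserves both $R$ and $\mu$. So $\Phi(Z^{(k)},\psi_E)=0$.

Any test function $\psi$ satisfies $|\psi|\le C\psi_E$ for some $C$ and $E$. Applying (8) to $C\psi_E\pm\psi$ gives $\Phi(Z^{(k)},\psi)=0$, which completes the induction.

*Step 3: conclusion.* For each fixed test function $\psi$, the map $s\mapsto\Phi(Z_s,\psi)$ is analytic on $I$. Indeed, $Z_s(x)$ is jointly analytic and the integral is over a compact set. All its Taylor coefficients at $0$ vanish, so $\Phi(Z_s,\cdot)=0$ for every $s\in I$.

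By (7), each $J_\psi$ is constant. Thus $P_1(R)=R$ up to a null set, and (5) makes the equality exact. Therefore $F_{h,u}(R)=F_{h,0}(R)=R$. ∎

Fix an accessible component $\mathcal O$. Let $S_h^-$ be the singular set of the time-reversed system $\dot x=-f_u(x)$, and put
$$\mathcal D_h=\mathcal O\setminus S_h,\qquad\mathcal D_h^-=\mathcal O\setminus S_h^-.$$
Let $\mathcal E$ consist of the resonant periods, together with the pathological periods of the system restricted to $\mathcal O$ and of its time reversal.

**Theorem 2.** *Let the analytic system (1) be conservative, and let $\mathcal O$ be an accessible component. Then $\mathcal E$ is countable, and for every positive $h\notin\mathcal E$:*

*(a) The sets $\mathcal O\setminus\mathcal D_h$ and $\mathcal O\setminus\mathcal D_h^-$ are analytic subsets of $\mathcal O$ of codimension at least two.*

*(b) Let $U'\subseteq U$ be any open convex neighborhood of $0$. Every $x\in\mathcal D_h$ can be steered exactly to every $y\in\mathcal D_h^-$ in finitely many sample periods, with held inputs in $U'$.*

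*Proof.* Theorem 1 applies on the invariant manifold $\mathcal O$ in both time directions. Together with Lemma 3, it gives countability and (a). By Lemma 1(a), replacing $U$ by $U'$ changes none of $\mathcal E$, $\mathcal D_h$, and $\mathcal D_h^-$. So we may assume $U'=U$.

Let $\Gamma$ be the group generated by the diffeomorphisms $F_{h,u}$. The $\Gamma$-orbit of an $h$-accessible state has nonempty interior, and is therefore open. These orbits partition $\mathcal D_h$ into open sets. By (a), $\mathcal D_h$ is connected, so it lies in a single orbit.

Let $A$ be the interior of the set reachable from $x$. It is nonempty, and each $F_{h,u}$ maps it into itself. By Lemma 4, its closure is $\Gamma$-invariant. The closure meets the orbit of $x$, so it contains $\mathcal D_h$, and hence all of $\mathcal O$.

Since $y\in\mathcal D_h^-$, the states that can be steered to $y$ include a nonempty open subset of $\mathcal O$. This subset meets $A$, which proves (b). ∎

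The last paragraph of the proof is the usual closing step in continuous time [11], [12]. Some periods must be excluded, as the harmonic oscillator shows. The next example shows that some states may have to be excluded at *every* period, so codimension two is optimal in both theorems.

**Example 2.** On $(-\frac\pi2,\frac\pi2)\times\mathbb R$, with $U=(-\frac12,\frac12)$, consider
$$\dot y=p,\qquad\dot p=\frac{-\sin y+u(1+\sin^2y)}{\cos^3y}.$$
This system is feedback linearizable, and so is strongly accessible everywhere. For constant $u$ it describes motion in the classical trigonometric Scarf potential, and it conserves
$$E=\frac{p^2}2+\frac{1/2-u\sin y}{\cos^2y}.$$
This function has compact sublevel sets, so the system is complete and satisfies (C2).

Direct differentiation shows that $s=\sin y$ obeys $\ddot s=-2Es+u$. At $y=0$ we have $2E=p^2+1$ for every $u$. So if $p^2+1=(2\pi k/h)^2$ for an integer $k$, then
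$$F_{h,u}(0,p)=(0,p)\qquad\text{for all }u\in U.$$
For each $h>0$ there are infinitely many such states. Hence no held inputs in $U$ stabilize the origin globally, at any fixed period. The continuous time feedback $u=-\frac14\tanh p$ does, by LaSalle's principle.

The condition on the input fields in (C2) is also needed.

**Example 3.** On the cylinder $\mathbb T\times\mathbb R$, consider
$$\dot\theta=r-u\sin\theta,\qquad\dot r=u\sin\theta.$$
The drift is Hamiltonian with $H=r^2/2$, but the input field does not preserve area. The fields $g$ and $[f,g]$ are independent where $\sin\theta\ne0$. By invariance, the cylinder without the points $(0,0)$ and $(\pi,0)$ is an accessible component. The drift is recurrent, so Bonnard's theorem [12] gives continuous time controllability there with arbitrarily small inputs.

Given $h>0$, choose an integer $k$ with $r_0=2\pi k/h>1$. Start at $(\theta_0,r_0)$ and put $\vartheta=\theta_0+r_0t$. The first-order coefficients of the solution in $u$ are
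$$r_1=\frac{\cos\theta_0-\cos\vartheta}{r_0},\qquad\theta_1=\frac{t\cos\theta_0}{r_0}-\frac{\sin\vartheta-\sin\theta_0}{r_0^2}-r_1.$$
We have $r_1(h)=0$, and the second-order coefficient of $r(h)$ is $\int_0^h\theta_1\cos\vartheta\,dt$. Therefore, uniformly in $\theta_0$,
$$r(h)=r_0+\frac{hu^2}{2r_0}\Big(1+\frac{\sin2\theta_0}{r_0}\Big)+O(u^3).$$
For small $|u|$, the map $F_{h,u}$ sends the circle $r=r_0$ into $\{r\ge r_0\}$. It is a diffeomorphism that changes $r$ by a bounded amount, so it sends all of $\{r\ge r_0\}$ into itself. Thus the conclusion of Theorem 2 fails at every period.

## V. Optimization-Based Stabilization

Theorem 2 yields a minimum-norm CLF controller of the kind proposed in [1], with the exact discrete map in place of the Euler model.

Let $f_{u^*}(x^*)=0$ with $u^*\in U$, and suppose the linearization at $(x^*,u^*)$ is controllable. Then $x^*$ lies in an accessible component $\mathcal O$. No input, held or not, brings a state outside $\mathcal O$ to $x^*$, even asymptotically.

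Write $|x|$ for the distance from $x$ to $x^*$ in a fixed Riemannian metric. Let $U_0\subset U$ be any compact convex set with $0$ and $u^*$ in its interior. For a function $V$, consider the controller
$$\begin{aligned}k_h(x)\in\operatorname*{argmin}_{u\in U_0}\ &\|u-u^*\|^2\\ \text{s.t. }\ &V(F_{h,u}(x))-V(x)\le-|x|^2.\end{aligned}\tag{9}$$

**Theorem 3.** *Let the analytic system (1) be conservative, with $x^*$, $\mathcal O$, and $U_0$ as above. Suppose that $h\notin\mathcal E$ and that no two eigenvalues of $Df_{u^*}(x^*)$ differ by a nonzero integer multiple of $2\pi \mathrm{i}/h$. These conditions exclude countably many periods.*

*Then there is a continuous $V:M\to[0,\infty]$, finite exactly on $\mathcal D_h$ and with compact sublevel sets, such that (9) has a solution at every $x\in\mathcal D_h$. For each compact $K\subset\mathcal D_h$ there are $C,\gamma>0$ such that, for any choice of minimizers, the sampled-data closed loop satisfies*
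$$|x(t)|\le Ce^{-\gamma t}|x(0)|\qquad\text{for all }x(0)\in K,\ t\ge0.$$
*No sequence of inputs in $U$ held with period $h$ makes a state outside $\mathcal D_h$ converge to $x^*$.*

*Proof.* By [5], the sampled linearization is controllable in both time directions. Hence $x^*\in\mathcal D_h\cap\mathcal D_h^-$. The last assertion follows because $M\setminus\mathcal D_h$ is closed, forward invariant, and does not contain $x^*$.

We take $V$ to be an optimal value function, a classical construction [17]. Choose a continuous $\varrho:M\to[0,\infty]$ that is finite exactly on $\mathcal D_h$ and has compact sublevel sets. Require also that $\varrho(x)\ge|x|^2$, with equality near $x^*$. Define
$$V(x_0)=\inf_{u_0,u_1,\ldots\in U_0}\ \sum_{k\ge0}\big(\varrho(x_k)+\|u_k-u^*\|^2\big).$$
The sum is jointly lower semicontinuous in the initial state and the input sequence. The space of input sequences is compact. So the infimum is attained, $V$ is lower semicontinuous, and
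$$V(x)=\min_{u\in U_0}\big[\varrho(x)+\|u-u^*\|^2+V(F_{h,u}(x))\big].\tag{10}$$
Since $V\ge\varrho$, its sublevel sets are compact.

A linear feedback that stabilizes the sampled linearization gives $V(x)\le C_0|x|^2$ near $x^*$. By Theorem 2, every $x\in\mathcal D_h$ can be steered to $x^*$ with inputs in $U_0$. The sampled states stay in $\mathcal D_h$, because its complement is forward invariant. So $V$ is finite on $\mathcal D_h$.

An optimal trajectory $(x_k)$ from $x\in\mathcal D_h$ converges to $x^*$. From a nearby state $x'$, apply its first $N$ inputs and then the linear feedback. For large $N$ this gives
$$\limsup_{x'\to x}V(x')\le V(x)+C_0|x_N|^2.$$
Letting $N\to\infty$ proves that $V$ is continuous.

A minimizer in (10) is feasible for (9), whose feasible set is compact. So (9) has a solution, and every solution satisfies $\|k_h(x)-u^*\|^2\le V(x)$.

Choose a sublevel set of $V$ that contains $K$. It is invariant at the sample times, and on it $|x|^2\le V(x)\le C_1|x|^2$ for some $C_1>1$. Therefore
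$$V(x_{k+1})\le(1-1/C_1)\,V(x_k).$$
Finally, the flow is Lipschitz in $(x,u)$ on compact sets, uniformly for $t\in[0,h]$. Hence $|x(t)|\le C_2\sqrt{V(x_k)}$ for $t\in[kh,(k+1)h]$, which gives the stated bound. ∎

In two cases of practical interest there are no exceptional periods. The second is the output dynamics of the example in [1], with the angle taken modulo $2\pi$.

**Corollary 1.**

*(a) For a robot (3) with constant potential, conclusions (a) and (b) of Theorem 2 hold on every accessible component at every period $h>0$.*

*(b) For the pendulum $\ddot\eta=10\sin\eta+u$ on $\mathbb T\times\mathbb R$, every period $h>0$, and every positive torque bound, any state can be steered exactly to any other. Theorem 3 holds for the upright equilibrium with $\mathcal D_h=\mathbb T\times\mathbb R$.*

*Proof.* Take $U=\mathbb R^m$ in both cases.

(a) For $\kappa>0$, the scaling $(q,p)\mapsto(q,\kappa p)$ conjugates $F_{h,u}$ to $F_{h/\kappa,\kappa^2u}$. It multiplies $f$ and each $g_i$ by positive constants, so it preserves strong accessibility. By continuity in $\kappa$, it preserves each accessible component. Theorem 2 holds at some period for all neighborhoods $U'$, so it holds at every period.

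(b) Outside a null set, the cylinder consists of three annuli of unforced periodic orbits. On each annulus the period $T(E)$ is analytic in the energy $E$. It tends to infinity at the separatrix, so it is not constant. In action-angle variables, the $j$th Fourier coefficient of a function $\chi$ as in Definition 5 vanishes almost everywhere off the set $\{E: j/T(E)=k/h\}$. This set is countable, so $\chi=0$ and no period is resonant.

On the universal cover, the two-step endpoint map $(u_1,u_2)\mapsto(\eta(2h),\dot\eta(2h))$ differs by a bounded continuous map from that of the double integrator. The latter is an affine bijection, so the endpoint map is onto by Brouwer's theorem. The same holds in reversed time. Thus $S_h=S_h^-=\emptyset$ and $\mathcal E=\emptyset$. The eigenvalues $\pm\sqrt{10}$ at the upright equilibrium are real, so Theorems 2 and 3 apply at every period. ∎

## VI. Conclusions

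For analytic, forward complete, strongly accessible systems, sampling destroys accessibility on a hypersurface at only countably many periods. For conservative systems, this leads to exact controllability on each accessible component, and to exponential stabilization of equilibria with controllable linearization. Both conclusions hold outside countably many periods and a set of states of codimension at least two. Such systems therefore have no minimum sampling rate for almost global control.

These are existence results. The program (9) uses the exact map and need not be convex. We give no bounds on steering time or robustness, and no general test for whether a given period lies in $\mathcal E$. Whether any robot of the form (3) has a period at which the conclusions of Theorem 2 fail remains open.

## Proofs of Lemmas

*Proof of Lemma 1.* Write $E(x,h,\mathbf u)=F_{h,u_k}\circ\dots\circ F_{h,u_1}(x)$ for $\mathbf u\in U^k$. By Sard's theorem and the submersion theorem, $x$ is $h$-accessible exactly when $\partial_{\mathbf u}E$ has rank $n$ for some $k$ and $\mathbf u$.

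So $\mathcal S$ is the common zero set of the $n\times n$ minors of $(D_xE)^{-1}\partial_{\mathbf u}E$, taken over all $k$ and $\mathbf u$. These minors are analytic sections of $\Lambda^nTM$ over $M\times(0,\infty)$. They are also analytic in $\mathbf u$ on the connected set $U^k$. This proves (a). Part (b) holds because every state reachable from $F_{h,u}(x)$ is reachable from $x$.

For (c), let the system be strongly accessible at $x$. The Lie algebra of the fields $(f_u,1)$ on $M\times\mathbb R$ has full rank at $(x,0)$. Krener's theorem [18] gives $v_1,\dots,v_{n+1}\in U$ and positive times at which the map
$$(t_1,\dots,t_{n+1})\mapsto\Big(\varphi^{v_{n+1}}_{t_{n+1}}\circ\dots\circ\varphi^{v_1}_{t_1}(x),\ \sum_jt_j\Big)$$
is nonsingular. By openness, the times can be taken rational.

With the total time fixed, let $e_1,\dots,e_n$ be the derivatives of the endpoint with respect to the $n$ switching times. They are linearly independent. The vector $e_j$ is $g\,(v_j-v_{j+1})$ at the $j$th switch, transported to the endpoint.

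For $h=1/N!$ with $N$ large, this input is a sequence of held inputs. Vary the held value just before the $j$th switch in the direction $v_j-v_{j+1}$. By (2), the derivative of the endpoint is $h(e_j+o(1))$ as $N\to\infty$. So some minor $\Delta$ is nonzero at $(x,h)$ for some $h$.

The zeros of $\Delta(x,\cdot)$ then form a closed discrete set. For any other period, $\Delta(\cdot,h)$ is a nonzero analytic section on the connected manifold $M$. Its zero set contains $S_h$ and has empty interior. ∎

*Proof of Lemma 2.* Suppose there are $w_j\in W$ of unit norm whose numbers of zeros tend to infinity. A subsequence converges, with all derivatives, to some $w\ne0$ in $W$. By analyticity and compactness, the interval is covered by finitely many compact subintervals, on each of which some derivative $w^{(r)}$ has no zero. For large $j$, neither does $w_j^{(r)}$. By Rolle's theorem, $w_j$ has at most $r$ zeros on that subinterval. This bounds the number of zeros of $w_j$, a contradiction. ∎

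*Proof of Lemma 3.* The operators $T_t\chi=\chi\circ\varphi_t^0$ form a strongly continuous unitary group on the separable space $L^2(\mu)$. Eigenfunctions with distinct frequencies are orthogonal, so there are countably many frequencies. Each nonzero frequency equals $2\pi k/h$ for countably many pairs $(k,h)$. This proves the first statement.

For the second, let $\chi$ be the indicator function of $R\cap\{H\le E\}$. This set has finite measure, and $F_{h,0}$ maps it into itself while preserving $\mu$. Hence $T_h\chi=\chi$. The Fourier coefficients
$$\chi_k=\frac1h\int_0^he^{-2\pi \mathrm{i}kt/h}\,T_t\chi\,dt$$
satisfy $T_t\chi_k=e^{2\pi \mathrm{i}kt/h}\chi_k$. Since $h$ is not resonant, $\chi_k=0$ for $k\ne0$. So $T_t\chi=\chi$ for all $t$. Letting $E\to\infty$ completes the proof. ∎
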